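\documentclass[aps,pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Theorem}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LS}{\mathcal{L}_S}
\providecommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A Short Proof of the Loss Barrier in Quantum Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The encoding of classical data limits what a quantum classifier can learn. The loss barrier theorem of Wang, Wang, Qi and Wu states that if the expected encoded states of $K$ classes are within trace distance $\epsilon$ of one another, then the cross-entropy loss on $M$ balanced samples is at least $\ln[K-4(K-1)\epsilon]$, except with probability $8e^{-M\epsilon^2/8K}$. In this work we prove the theorem in a few lines, for every circuit and every fixed value of its parameters, by bounding the loss with a single scalar average. The proof needs no concentration of density matrices and no union bound, and it lowers the failure probability to $e^{-M\epsilon^2/2}$. The theorem can also be read as covering parameters fitted to the same samples. We show by a counterexample that this reading is false, as is the concentration lemma behind the original proof. We then prove that reading, with the original constants, under an explicit condition on the sample size whose dependence on the dimension is optimal.
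\end{abstract}

\maketitle

\section{Introduction}

A variational quantum classifier sees classical data only through the states that encode them. The parameterized quantum circuit (PQC) that follows cannot restore what the encoding has erased. Lower bounds on the loss that depend only on the encoded states are therefore a basic tool for assessing quantum machine learning.

Several such limitations are known. When the loss is the misclassification probability of a measurement, training is a state discrimination problem~\cite{helstrom}. For this linear loss, Ref.~\cite{banchi} expressed the optimal binary training loss through the trace distance between the averaged states of the classes, and Ref.~\cite{an} gave a lower bound for $K$ classes. For the softmax cross-entropy, it was shown in Ref.~\cite{li} that deep encoding circuits drive the expected state towards the maximally mixed state and thereby suppress gradients.

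Wang, Wang, Qi and Wu~\cite{wang} bounded the value of the cross-entropy itself. Their main theorem, the \emph{loss barrier}, says that the loss cannot fall much below the random-guessing value $\ln K$ when the classes have nearly equal expected states. They also showed that amplitude encoding often creates this situation. Their proof, the only one we know of, begins with a lemma on the concentration of averaged states in trace distance. It transfers this to pairs of classes by triangle inequalities, and then estimates the loss by two applications of Jensen's inequality and a linearization of the exponential.

In this work we linearize first, one sample at a time. What remains is one average of independent numbers in $[-1,1]$, whose mean is at most $\epsilon$. The theorem follows at once, with better constants, and no averaged state has to be estimated.

The order of quantifiers needs care. The theorem of Ref.~\cite{wang} is stated for any PQC and optimization algorithm. If the parameters do not depend on the samples on which the loss is evaluated, we prove it with no further assumption. If they may be fitted to those samples, the statement is false, and we give a counterexample. For fitted parameters we prove the same conclusion when the sample is large compared with the dimension or with the number of parameters.

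Sec.~\ref{sec:prelim} fixes the notation, Sec.~\ref{sec:main} states and discusses the results, and Sec.~\ref{sec:conc} concludes. The short proof is Appendix~\ref{app:main}, which is independent of the other two appendices.

\section{Preliminary and Framework}\label{sec:prelim}

\subsection{Amplitude encoding}

A nonzero feature $\bx\in\mathbb{R}^{2^n}$ is encoded as the $n$-qubit state $\rho(\bx)=\bx\bx^{\top}/(\bx^{\top}\bx)$. There are $K\geqslant2$ classes. Class $k$ has feature distribution $\mathcal{D}_k$ and expected state
\begin{equation*}
\sigma_k=\E_{\bx\sim\mathcal{D}_k}[\rho(\bx)].
\end{equation*}
The trace distance is $T(\sigma,\sigma')=\frac12\|\sigma-\sigma'\|_1$. Our two theorems use only that $\rho(\bx)$ is a density matrix, so they hold for any fixed encoding.

\subsection{Quantum classifier}

The classifier consists of a PQC $U(\bt)$ and observables $H_1,\dots,H_K$ with eigenvalues in $[-1,1]$. Its score for class $k$ is
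\begin{equation*}
h_k(\bx,\bt)=\Tr[A_k\rho(\bx)],\qquad A_k=U^\dagger(\bt)H_kU(\bt).
\end{equation*}
Thus $\|A_k\|_\infty\leqslant1$ and $h_k\in[-1,1]$.

\subsection{Learning framework}

The dataset $S=\{(\bx^{(m)},y^{(m)})\}_{m=1}^M$ is balanced, meaning that each label occurs $M/K$ times. We condition on the labels throughout, so the features are independent with $\bx^{(m)}\sim\mathcal{D}_{y^{(m)}}$. The softmax cross-entropy loss is
\begin{align*}
\LS(\bt)&=\frac1M\sum_{m=1}^M\ell(\bt;\bx^{(m)},y^{(m)}),\\
\ell(\bt;\bx,k)&=\ln\sum_{j=1}^K e^{h_j(\bx,\bt)-h_k(\bx,\bt)}.
\end{align*}
The hypothesis of the loss barrier is that, for some $\epsilon>0$,
\begin{equation}\label{eq:close}
T(\sigma_k,\sigma_j)\leqslant\epsilon\quad\text{for all }k,j.
\end{equation}
Under this hypothesis, Theorem~1 of Ref.~\cite{wang} asserts that
\begin{equation}\label{eq:barrier}
\LS(\bt)\geqslant\ln[K-4(K-1)\epsilon]
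\end{equation}
with probability at least $1-8e^{-M\epsilon^2/8K}$. We read the logarithm of a nonpositive number as $-\infty$.

\section{Main Results}\label{sec:main}

Subsec.~\ref{sub:barrier} gives the loss barrier. Subsec.~\ref{sub:counter} shows that it can fail for fitted parameters, and Subsec.~\ref{sub:trained} gives conditions under which it survives any training procedure.

\subsection{Loss barrier}\label{sub:barrier}

\begin{theorem}\label{thm:main}
Assume Eq.~\eqref{eq:close}. For any PQC and any $\bt$ chosen independently of $S$,
\begin{equation}\label{eq:main}
\LS(\bt)\geqslant\ln K-\frac{4(K-1)\epsilon}{K}\geqslant\ln[K-4(K-1)\epsilon]
\end{equation}
with probability at least $1-e^{-M\epsilon^2/2}$.
\end{theorem}

Since $e^{-M\epsilon^2/2}\leqslant8e^{-M\epsilon^2/8K}$, both the bound and the probability improve on those of Ref.~\cite{wang}, for all $n$, $K$, $M$ and $\epsilon$.

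Appendix~\ref{app:main} contains the proof. It follows the \emph{margin} of a sample, which is half the average amount by which the correct score exceeds the other scores. The loss is at least $\ln K$ minus a multiple of the average margin. The average margin has mean at most $\epsilon$, so it rarely exceeds $2\epsilon$.

The ingredients are familiar. Bounding a softmax denominator by convexity is a standard device (see, e.g., Ref.~\cite{zhou}), and for two classes the margin is an affine function of the unhinged loss~\cite{rooyen}. Hoeffding's inequality was applied to a fixed observable in Corollary~2.1 of Ref.~\cite{li}. H\"older's inequality and an exchange of summation indices both appear in Ref.~\cite{wang}. The simplification comes from applying these last two steps to the \emph{expected} states, for which Eq.~\eqref{eq:close} is available directly. This removes the concentration lemma and the triangle inequalities, and it leaves one random event to control instead of one for each class.

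The proof also shows that $\E[\LS(\bt)]\geqslant\ln K-2(K-1)\epsilon/K$ for every $\bt$. This is a bound on the expected loss on new data with equiprobable classes. It holds for the output of any optimization algorithm, as does Theorem~\ref{thm:main} when $S$ is a fresh test set.

\subsection{Failure caused by memorization}\label{sub:counter}

Quantum classifiers can memorize labels that are unrelated to the features~\cite{gilfuster}. A simple instance of this effect shows that the independence in Theorem~\ref{thm:main} cannot just be dropped.

\begin{proposition}\label{pro:counter}
Let $K=2$ and $0<\epsilon\leqslant0.1$, and let $H_1$ and $H_2$ be the Pauli operators $Z$ and $X$ on the first qubit. Let both classes be uniformly distributed on the standard basis of $\mathbb{R}^{2^n}$, so that $\sigma_1=\sigma_2$. For the PQC
\begin{equation}\label{eq:circuit}
U(\bt)=\sum_{w\in\{0,1\}^{n-1}}e^{-i\theta_wY/2}\otimes\ket{w}\bra{w},
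\end{equation}
we have
\begin{equation*}
\Pr\Big[\min_{\bt}\LS(\bt)\geqslant\ln(2-4\epsilon)\Big]\leqslant\frac{12M}{2^n}.
\end{equation*}
\end{proposition}

The proof is in Appendix~\ref{app:counter}. For $\epsilon=0.1$, $M=10^4$ and $n=24$, an algorithm that minimizes the training loss satisfies Eq.~\eqref{eq:barrier} with probability below $0.01$, whereas $1-8e^{-M\epsilon^2/8K}>0.98$.

The example also locates the gap in the original argument. Lemma~1 of Ref.~\cite{wang} asserts that the average $\bar\rho_M$ of $M$ encoded states is within trace distance $\epsilon$ of its expectation with probability at least $1-4e^{-M\epsilon^2/2}$, in every dimension. Here $\bar\rho_M$ is supported on at most $M$ basis states, so $T(\bar\rho_M,I/2^n)\geqslant1-M/2^n$ for every sample. The proof of that lemma applies Hoeffding's inequality to a fixed unitary and then maximizes over unitaries, although the maximizer depends on the sample.

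A generalization bound independent of the dimension and the circuit, such as the one stated in Theorem~1 of Ref.~\cite{wangwu}, cannot close this gap. The same construction contradicts it, as explained at the end of Appendix~\ref{app:counter}.

\subsection{Loss barrier after training}\label{sub:trained}

With enough samples, memorization is impossible and the original constants are valid for every optimization algorithm.

\begin{theorem}\label{thm:trained}
Assume Eq.~\eqref{eq:close} and any one of the following:
\begin{itemize}
\item[(a)] $M\geqslant2^{n+2}K/\epsilon^2$;
\item[(b)] $n\leqslant2$;
\item[(c)] the PQC consists of fixed gates and $p\geqslant1$ Pauli rotations $e^{-i\theta_aP_a/2}$, and $M\geqslant16p\,\epsilon^{-2}\ln\lceil2\pi p/\epsilon\rceil$.
\end{itemize}
Then, with probability at least $1-8e^{-M\epsilon^2/8K}$, Eq.~\eqref{eq:main} holds for all $\bt$ simultaneously.
\end{theorem}

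The proof, in Appendix~\ref{app:trained}, applies two standard uniform convergence arguments to the average margin. Case (a) parallels the dimension-dependent generalization bound of Ref.~\cite{banchi}, and case (c) is an elementary form of the covering argument of Ref.~\cite{caro}. Case (b) includes the single-qubit experiments of Ref.~\cite{wang}.

For $K=2$ and $\epsilon=0.1$, Proposition~\ref{pro:counter} refutes the conclusion whenever $10^4\leqslant M\leqslant2^n/24$. Hence the factor $2^n$ in (a) cannot be replaced by one of smaller order. Moreover, the usual substitution $\theta_w=\sum_s(-1)^{s\cdot w}\varphi_s$ for uniformly controlled rotations~\cite{mottonen} turns Eq.~\eqref{eq:circuit} into a product of $p=2^{n-1}$ rotations generated by $Y\otimes Z^{s_1}\otimes\cdots\otimes Z^{s_{n-1}}$. The dependence on $p$ in (c) is therefore optimal up to the logarithm. We do not claim optimality in $\epsilon$ or $K$.

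\section{Conclusion}\label{sec:conc}

The loss barrier reduces to a tail bound for one scalar, the average margin. This gives a short proof with improved constants and shows where the barrier applies. When the classes have nearly equal expected states, no training procedure brings the expected loss on new data much below $\ln K$. The training loss obeys the same barrier once the dataset is large enough, but a large circuit can evade it on a small dataset.

\onecolumngrid
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Hoeffding's inequality~\cite{hoeffding}: the average of $M$ independent random variables in $[-1,1]$ exceeds its mean by more than $t>0$ with probability at most $e^{-Mt^2/2}$.

\begin{restated}[Theorem~\ref{thm:main}, restated]
Assume Eq.~\eqref{eq:close}. For any PQC and any $\bt$ chosen independently of $S$, with probability at least $1-e^{-M\epsilon^2/2}$ we have $\LS(\bt)\geqslant\ln K-4(K-1)\epsilon/K\geqslant\ln[K-4(K-1)\epsilon]$.
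\end{restated}

\begin{proof}
Fix $\bt$. Define the margin and its average by
\begin{equation*}
z(\bx,k)=\frac1{K-1}\sum_{j:\,j\neq k}\frac{h_k(\bx,\bt)-h_j(\bx,\bt)}{2}\in[-1,1],
\qquad
\bar z=\frac1M\sum_{m=1}^M z(\bx^{(m)},y^{(m)}).
\end{equation*}
The inequality of arithmetic and geometric means gives $\ln\sum_je^{h_j-h_k}\geqslant\ln K+\frac1K\sum_j(h_j-h_k)$. Averaging over $S$,
\begin{equation}\label{eq:linear}
\LS(\bt)\geqslant\ln K-\frac{2(K-1)}{K}\,\bar z.
\end{equation}
Since $S$ is balanced,
\begin{equation}\label{eq:mean}
\E[\bar z]=\frac1{K(K-1)}\sum_{k\neq j}\frac{\Tr[A_k\sigma_k]-\Tr[A_j\sigma_k]}{2}
=\frac1{K(K-1)}\sum_{k\neq j}\frac{\Tr[A_k(\sigma_k-\sigma_j)]}{2}\leqslant\epsilon.
\end{equation}
Here the sums run over ordered pairs, we exchanged $j$ and $k$ in the subtracted term, and we used $\Tr[A_k(\sigma_k-\sigma_j)]\leqslant\|\sigma_k-\sigma_j\|_1\leqslant2\epsilon$. By Hoeffding's inequality, $\bar z\leqslant2\epsilon$ with probability at least $1-e^{-M\epsilon^2/2}$. On this event Eq.~\eqref{eq:linear} gives the first inequality. The second is $-u\geqslant\ln(1-u)$ with $u=4(K-1)\epsilon/K$.
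\end{proof}

For completeness, we recall the standard derivation of the tail bound just used. Let $z_m$ be the margin of sample $m$. By convexity, $\E[e^{\epsilon z_m}]\leqslant\cosh\epsilon+\E[z_m]\sinh\epsilon\leqslant\exp(\epsilon^2/2+\E[z_m]\tanh\epsilon)$. Independence, Eq.~\eqref{eq:mean} and $0<\tanh\epsilon\leqslant\epsilon$ give $\E[e^{\epsilon M\bar z}]\leqslant e^{3M\epsilon^2/2}$, so $\Pr[\bar z>2\epsilon]\leqslant e^{-M\epsilon^2/2}$ by Markov's inequality.

\section{Proof of Proposition~\ref{pro:counter}}\label{app:counter}

\begin{proof}
Each sample is encoded as a uniformly random basis state $\ket{b}\ket{w}$, with $b\in\{0,1\}$ and $w\in\{0,1\}^{n-1}$. Its scores satisfy
\begin{equation*}
h_1-h_2=(-1)^b(\cos\theta_w-\sin\theta_w),
\end{equation*}
which ranges over $[-\sqrt2,\sqrt2]$ as $\theta_w$ varies. Whatever its label, the loss of the sample therefore depends only on $\theta_w$ and ranges over $[\ell_0,\ell_0+\sqrt2]$, where $\ell_0=\ln(1+e^{-\sqrt2})<0.22$.

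Let $f$ be the fraction of samples that share their string $w$ with another sample. Two given samples share it with probability $2^{1-n}$, so $\E[f]\leqslant2M/2^n$. Every remaining sample has an angle of its own, which we choose to make its loss $\ell_0$. Hence
\begin{equation*}
\min_{\bt}\LS(\bt)\leqslant0.22+\sqrt2f.
\end{equation*}
Since $\ln(2-4\epsilon)\geqslant\ln1.6>0.47$, the event in the proposition forces $\sqrt2f\geqslant1/4$. By Markov's inequality, its probability is at most $8\sqrt2M/2^n\leqslant12M/2^n$.
\end{proof}

To justify the remark on Ref.~\cite{wangwu}, keep these features and this circuit, and draw the labels $y=\pm1$ uniformly and independently of each other and of the features. Let $h$ be the expectation of $Z$ on the first qubit, and use the bounded Lipschitz risk $|h-y|/2$. A choice of $\theta_w\in\{0,\pi\}$ fits exactly each sample that has its own string $w$, so the training error is at most $f$. The prediction error is $1/2$ for every $\bt$. For any fixed $M$, the generalization error thus tends to $1/2$ in probability as $n\to\infty$.

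\section{Proof of Theorem~\ref{thm:trained}}\label{app:trained}

We use McDiarmid's inequality~\cite{mcdiarmid}: if a function $F$ of $M$ independent random variables changes by at most $2/M$ when any one of them is replaced, then $\Pr[F>\E[F]+t]\leqslant e^{-Mt^2/2}$ for $t>0$.

\begin{proof}
Write $\bar z(\bt)$ for the average margin. Eq.~\eqref{eq:linear} holds for all $S$ and $\bt$, so it suffices to show that $\sup_{\bt}\bar z(\bt)\leqslant2\epsilon$ with the stated probability.

(a) Let
\begin{equation*}
\Delta_k=\frac KM\sum_{m:\,y^{(m)}=k}\big[\rho(\bx^{(m)})-\sigma_k\big],
\qquad
F=\frac1K\sum_{k=1}^K\|\Delta_k\|_1.
\end{equation*}
We have $z(\bx,k)=\Tr[B_k\rho(\bx)]$, where $B_k=\sum_{j:\,j\neq k}(A_k-A_j)/(2K-2)$ satisfies $\|B_k\|_\infty\leqslant1$. By Eq.~\eqref{eq:mean}, for all $\bt$,
\begin{equation*}
\bar z(\bt)=\frac1K\sum_k\Tr[B_k\sigma_k]+\frac1K\sum_k\Tr[B_k\Delta_k]\leqslant\epsilon+F.
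\end{equation*}
The summands of $\Delta_k$ are independent and centered, so
\begin{equation*}
\E\Tr[\Delta_k^2]=\frac KM\Big(\E_{\bx\sim\mathcal{D}_k}\Tr[\rho(\bx)^2]-\Tr[\sigma_k^2]\Big)\leqslant\frac KM.
\end{equation*}
The Cauchy--Schwarz inequality gives $\|\Delta_k\|_1^2\leqslant2^n\Tr[\Delta_k^2]$, and therefore $\E[F]\leqslant\sqrt{2^nK/M}\leqslant\epsilon/2$. Replacing one feature changes one $\Delta_k$ by at most $2K/M$ in trace norm, and so changes $F$ by at most $2/M$. McDiarmid's inequality yields $\Pr[F>\epsilon]\leqslant e^{-M\epsilon^2/8}\leqslant8e^{-M\epsilon^2/8K}$.

(b) If $M\epsilon^2\leqslant16K$, then $8e^{-M\epsilon^2/8K}\geqslant8e^{-2}>1$ and there is nothing to prove. Otherwise $M\epsilon^2>16K\geqslant2^{n+2}K$, and case (a) applies.

(c) Each score is $2\pi$-periodic in each $\theta_a$. Its derivative in $\theta_a$ has the form $-\frac i2\Tr(H'[P_a,\rho'])$ for a state $\rho'$ and an observable with $\|H'\|_\infty\leqslant1$, so it has modulus at most $1$. Thus $\bar z$ is also $2\pi$-periodic and $1$-Lipschitz in each coordinate. Put $q=\lceil2\pi p/\epsilon\rceil$. Rounding each coordinate to the nearest multiple of $2\pi/q$ changes $\bar z$ by at most $p\pi/q\leqslant\epsilon/2$. Modulo $2\pi$ there are $q^p$ such grid points. By Eq.~\eqref{eq:mean}, Hoeffding's inequality and a union bound, $\bar z\leqslant3\epsilon/2$ at all of them, except with probability at most
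\begin{equation*}
q^pe^{-M\epsilon^2/8}\leqslant e^{-M\epsilon^2/16}\leqslant8e^{-M\epsilon^2/8K},
\end{equation*}
where we used the assumption on $M$ and $K\geqslant2$. Outside this event, $\bar z(\bt)\leqslant2\epsilon$ for all $\bt$.
\end{proof}

\end{document}
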